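# With Choice, Primitive Ordered Pairs Keep Inclusion and Size Decidable, and No Set Encoding Does

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set theory ZFP of Dunne, Wells and Kamareddine has ordered pairs that are not sets. It was designed to remove the accidental theorems produced by encoding pairs, partly in the hope of easier automation. This leaves open whether a better encoding, or an unspecified one, would serve as well.

We show that none does for the first-order language of inclusion, equinumerosity and pairing, without membership. We assume Choice and the consistency of ZF. With primitive pairs, the theory of this language is complete and decidable. With any pairing function on pure sets that is allowed in Replacement, it interprets full second-order arithmetic, by a translation that does not depend on the function. We also locate the boundary. A finite family of constructors on arbitrary sets has a set encoding that keeps inclusion and equinumerosity decidable if and only if every constructor has at most one argument. The encodings in the positive case use a set parameter.

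## 1 Introduction

### 1.1 Background: Sets, Data Types and Decision Procedures

Proof assistants depend on decision procedures for routine reasoning. Two classical procedures handle arbitrary quantifiers. One decides statements about inclusion and the sizes of sets [8, 12]. The other decides statements about free constructors, such as the ordered pair [14].

In a typed foundation, sets and pairs are separate kinds of object. In ZF a pair is itself a set, so it has subsets and a size. The two subjects then interact in ways that depend on the chosen encoding.

Dunne, Wells and Kamareddine [6] removed this interaction by making pairs primitive in their theory ZFP. They proved ZFP consistent relative to ZF and proposed comparing how well the two theories can be automated. They also considered, and set aside, a cheaper design in which ZF receives a pairing symbol about which only injectivity is assumed.

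### 1.2 The Issue of Accidental Theorems and the Choice of Encoding

For Kuratowski's pair the damage is easy to see. Since $\langle a,a\rangle=\{\{a\}\}$ has one member, the relation $\langle a,a\rangle\subseteq y$ behaves like membership. Inclusion and pairing together therefore simulate set theory.

This might be a defect of one definition. Other decidable structures can encode pairs of their own elements and stay decidable. Presburger arithmetic can: the theory of $(\mathbb N,+,2^x)$ is decidable [19], and $2^x+2^{x+y}$ is a pairing function. Sets under inclusion can too (Proposition 5.5).

To show that primitive pairs achieve something that encodings cannot, one must therefore treat every encoding, however irregular.

### 1.3 Separating Primitive Pairs from All Encodings

Let $\mathcal L$ be the first-order language with inclusion, equinumerosity and pairing, but no membership. Assuming Choice and the consistency of ZF, we prove the following.

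1. **Primitive pairs are decidable** (Theorem 3.2). ZFP with Choice proves or refutes every $\mathcal L$-sentence.

2. **Every encoding yields second-order arithmetic** (Theorem 4.5). Add to ZFC an injective binary function symbol, allowed in Replacement. Every sentence of second-order arithmetic is then provably equivalent to an $\mathcal L$-sentence computed from it. No consistent further axioms, and in particular no definition of the pair, can restore decidability.

3. **Two arguments is the exact threshold** (Theorem 5.4). A finite family of constructors on arbitrary sets has a set encoding, possibly with a set parameter, whose theory with inclusion and equinumerosity is decidable exactly when all arities are at most one.

The second result is the main one. It starts from counting: there are $4^n$ pairs of subsets of an $n$-element set, and $n$ points cannot distinguish them all. Either the encoding keeps drawing in new points, which can then be ordered by when they arrive, or it cuts out more and more infinite regions. In both situations we obtain a way to quantify over sets of numbers.

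The third result shows that this is special to pairing. Even making room for two disjoint copies of the universe inside itself can be done without losing decidability.

### 1.4 Related Work

ZFP comes from [6], and [7] extends its approach to other structured objects. Feferman and Vaught [8] decided the algebra of sets with equinumerosity. Kuncak, Nguyen and Rinard [12] developed this theory for verification. Hamkins and Kikuchi [9] proved that the universe under inclusion alone is decidable.

Theorem 3.2 combines these methods with Mal'cev's quantifier elimination [14]. Kuncak and Rinard [13] prove a closely related transfer theorem for term algebras over a decidable structure. We include a proof for ZFP but claim no new method there.

Jeřábek [10] discusses decidable theories with pairing and gives examples made of hereditarily bounded sets. Cantone and Longo [2] and Cantone and Ursino [3] study pairs and products under restricted quantification or none. Monadic logic over a successor relation is known to become undecidable when sizes can be compared [11]. That result needs a successor relation on points, which an arbitrary pairing of sets does not supply. We know of no earlier result for $\mathcal L$ that covers every pairing function.

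Using set parameters to extract equivalence relations is in the spirit of Baldwin and Shelah [1]. Section 5 adapts Winkler's idea of generic expansions [20]. The pair in Proposition 5.5 is Paulson's variant [15] of Quine's [16].

### 1.5 Outline

Section 2 fixes the theories and languages. Section 3 treats primitive pairs, and Section 4 treats arbitrary encodings. Section 5 constructs decidable encodings of unary constructors and discusses the hypotheses. Section 6 concludes.

## 2 Formal Machinery

### 2.1 Theories and Languages

We assume throughout that ZF is consistent. Assertions about all formulas interpreted in the universe are schemes.

ZFPC is ZFP [6] together with the axiom that every set can be well-ordered. The model of [6], built in ZFC, satisfies it. Each object is either a set or a pair $(a,b)$, and pairing is injective. By ZFP's Foundation axiom, each object is a finite binary tree of pairs with sets at its leaves. Its *height* is the height of this tree.

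**Definition 2.1.** A *signature* $\Sigma$ is a finite list of function symbols, called *constructors*. The theory $\mathrm{ZFC}(\Sigma)$ is ZFC with these symbols allowed in its axiom schemes, and with axioms saying that the constructors are injective and have disjoint ranges. An *encoding* is an interpretation of the constructors satisfying these axioms. We write $\mathrm{ZFC}(p)$ when $\Sigma$ consists of one binary symbol $p$.

Any pairing function definable in ZFC, with or without parameters, is an encoding in this sense.

The *base language* has $=$, $\subseteq$ and $\approx$, where $x\approx y$ says that there is a bijection between $x$ and $y$. In ZFPC the last two relations hold only between sets. Adding $\Sigma$ gives the language $\mathcal L(\Sigma)$, and adding pairing gives $\mathcal L$.

A theory *settles* a language if it proves or refutes each of its sentences. If the theory is consistent and effectively axiomatised, searching for proofs then decides those sentences.

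### 2.2 Inclusion and Size without Pairs

The base language defines $\emptyset$, $\cup$, $\cap$, $\setminus$ and symmetric difference $\triangle$.

We represent a *point* $z$ by the minimal nonempty set $\{z\}$, and read $z\in x$ as inclusion of that set in $x$. This lets us quantify over points. It does not make the operation $z\mapsto\{z\}$ available.

A set is finite iff it is equinumerous with none of its proper subsets. We represent natural numbers by finite sets up to $\approx$, with addition given by disjoint union. We can count the classes of a definable equivalence relation by measuring a set of representatives.

The following is essentially due to Feferman and Vaught [8].

**Lemma 2.2.** *In ZFC, and in ZFPC with variables restricted to sets, each base formula $\varphi(x_1,\dots,x_n)$ is effectively equivalent to a formula of cardinal addition about the sizes of the $2^n-1$ Venn regions inside $x_1\cup\dots\cup x_n$. Both theories settle all such sentences.*

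*Proof.* An inclusion says that certain regions have size zero, and an equinumerosity equates two sums. A further set splits each region in two and has a part outside all the regions. Every choice of cardinals with the correct sums, together with any size for the outside part, is realised. Thus a quantifier over sets becomes a block of quantifiers over cardinals.

A sum with an infinite summand is a maximum. So, using $\alpha\mapsto\aleph_\alpha$, cardinal addition is definable in the disjoint union of $(\mathbb N,+)$ and $(\mathrm{Ord},<)$. A sentence about this union is effectively a Boolean combination of sentences about its parts.

The first part is decided by Presburger's procedure. The second satisfies the same sentences as $(\omega^\omega,<)$, whose theory is decidable [5]. These facts are provable in both set theories. ∎

## 3 Primitive Ordered Pairs

Work in ZFPC. Let $\mathrm{fst}$ and $\mathrm{snd}$ be the projections, extended to act as the identity on sets. A *selector* is a variable with zero or more projections applied to it.

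A *guarded formula* has the form
$$\mathrm{Set}(u_1)\wedge\dots\wedge\mathrm{Set}(u_r)\wedge\psi(u_1,\dots,u_r),$$
where $r\ge0$ and $\psi$ is a base formula whose quantifiers range over sets. A formula is *flat* if it is a Boolean combination of equations and guarded formulas whose arguments are selectors.

**Lemma 3.1.** *In ZFPC every $\mathcal L$-formula is effectively equivalent to a flat formula with no new free variables.*

*Proof.* Consider formulas $\exists x_1\dots x_n\,\chi$ of the following kind. The formula $\chi$ is a Boolean combination of equations and guarded formulas, their arguments are built from selectors by pairing, and no projection is applied to any $x_i$.

It suffices to flatten these. The case $n=0$ covers atomic formulas. If $\chi$ is flat, then $\exists x\,\chi$ is a disjunction of such formulas. Indeed, while a projection is applied to a quantified variable $x$, split into the case that $x$ is a set and the case $x=(x',x'')$. Each split lowers the depth of projections.

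We use induction on $n$. First simplify $\chi$ as follows.

- A guarded formula with an argument of the form $(s,t)$ is false.
- Replace $(s,t)=(s',t')$ by $s=s'\wedge t=t'$.
- If $u$ is a selector of a free variable, replace $(s,t)=u$ by $\neg\mathrm{Set}(u)\wedge s=\mathrm{fst}\,u\wedge t=\mathrm{snd}\,u$.
- If $x_i$ occurs in $t$, then $x_i=t$ is true when $t$ is $x_i$, and otherwise false by comparing heights.

Every remaining equation that mentions a quantified variable has the form $x_i=t$ with $x_i$ not in $t$. Pass to disjunctive normal form and consider one conjunction. If it contains such an equation positively, substitute $t$ for $x_i$ and use the induction hypothesis.

Otherwise, split into cases according to which of the $x_i$ and of the selectors present are sets. Guarded formulas with a non-set argument become false.

We can delete every inequation that mentions a non-set $x_i$. To see this, give the non-set quantified variables heights far above all the other heights, and far apart from one another. The two sides of an inequation share no quantified variable, so the side containing the tallest one is taller. The non-set quantified variables have now disappeared.

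A remaining inequation $x_i\ne t$ is true if $t$ is a pair, and otherwise is a base formula about sets. So what remains under the quantifiers is a base formula about sets, and quantifying it gives a guarded formula. ∎

**Theorem 3.2.** *ZFPC settles $\mathcal L$. When its free variables range over sets, every $\mathcal L$-formula is equivalent to a base formula about sets.*

*Proof.* A flat sentence is a Boolean combination of base sentences about sets, so Lemma 2.2 applies. For the second claim, projections act trivially on sets. ∎

The same holds for any signature: represent its constructors by nested primitive pairs, with distinct tags built from $\emptyset$ by pairing.

## 4 Encoded Ordered Pairs

Work in $\mathrm{ZFC}(p)$.

### 4.1 The Equivalence Relations of an Encoding

Fix a countably infinite set $X$ such that
$$q(A,B):=p(A,B)\cap X$$
is injective on pairs of finite subsets of $X$. To obtain $X$, first use Replacement to find a superset of $\omega$ that includes $p(A,B)$ for all its finite subsets $A,B$. Inside it, close $\omega$ under a choice of one point from the symmetric difference of any two distinct such values.

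For finite $A,B\subseteq X$, call $q(A,B)$ a *value* of *weight* $|A\cup B|$.

**Definition 4.1.** For $W\subseteq X$, $k\in\mathbb N$ and $z,z'\in X$, write $z\equiv^k_W z'$ if
$$z\in q(A,B)\leftrightarrow z'\in q(A,B)\qquad\text{for all }A,B\subseteq W\text{ with }|A\cup B|\le k.$$
For $Z\subseteq X$, let $\nu_Z(k)\in\mathbb N\cup\{\infty\}$ be the supremum, over finite $W\subseteq X$, of the number of $\equiv^k_W$-classes that meet $Z$ in an infinite set.

Both notions are $\mathcal L$-definable from $X$, with $W$, $Z$ and $k$ as variables. For finite $W$ there are finitely many classes. Increasing $W$ or $k$ refines the relation.

Say that an $\mathcal L$-formula $\theta(n,\bar P)$ *codes* if every infinite set $J$ of positive integers equals $\{n\ge1:\theta(n,\bar P)\}$ for some parameters $\bar P$. We give three fixed formulas, independent of $p$, and show that one of them codes.

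### 4.2 Coding Sets of Numbers

**Lemma 4.2.** *There is a formula $\theta_1$ that codes whenever $\nu_X$ has a finite bound.*

*Proof.* Let $c$ be a bound. For finite $W\subseteq X$, let $N(W)$ be the union of the finite classes of $\equiv^{|W|}_W$. Then $N(W)$ is finite, and $W\subseteq W'$ implies $N(W)\subseteq N(W')$.

The $4^{|W|}$ values with $A,B\subseteq W$ are distinct, and each is a union of classes. There are at most $|N(W)|+c$ classes. Hence
$$|N(W)|\ge 2|W|-c.$$
Choose $W_0\subseteq X$ of size $c+1$ and put $W_{i+1}=W_i\cup N(W_i)$. These finite sets increase strictly, so their union $U$ is infinite.

We cannot define this iteration directly, so we use a substitute. Call a finite set $D$ with $W_0\subseteq D\subseteq X$ *grounded* if $N(E)$ meets $D\setminus E$ whenever $W_0\subseteq E\subsetneq D$. This is definable from $X$ and $W_0$.

Each $W_i$ is grounded. Given $E$, take the least $j$ with $W_j\not\subseteq E$. Then $1\le j\le i$, and
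$$\emptyset\ne W_j\setminus E\subseteq N(W_{j-1})\subseteq N(E).$$
Conversely, a grounded $D$ can be built from $W_0$ by repeatedly adding to the current set $E$ one point of $N(E)$. By monotonicity, $D\subseteq W_{|D|}$.

Thus $U$ is the union of the grounded sets. For $z\in U$, let $m(z)$ be the least size of a grounded set containing $z$. Since $z\in W_{m(z)}$, the definable function $m$ is finite-to-one and has infinite range.

Let $r(z)$ be the number of values of $m$ below $m(z)$. This is definable as the largest size of a subset of $U$ on which $m$ is injective and smaller than $m(z)$. The function $r$ maps $U$ onto $\mathbb N$.

Let $\theta_1(n,X,W_0,Z)$ say that $r(z)=n$ for some $z\in Z$. Taking $Z=r^{-1}(J)$ defines $J$. ∎

**Lemma 4.3.** *There is a formula $\theta_2$ that codes whenever $\nu_X(k)=\infty$ for some $k$.*

*Proof.* Suppose there were only $t$ values of weight at most $k$, up to finite difference. Then every $\equiv^k_W$ with $W$ finite would have at most $2^t$ infinite classes. So we can choose values $q(A_i,B_i)$, for $i\in\mathbb N$, with weights between $1$ and $k$, any two of which differ infinitely.

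List $A_i\cup B_i$ as a $k$-tuple, with repetitions if necessary. For $S\subseteq\mathbb N$ put $Y(S)=\bigcup_{i\in S}(A_i\cup B_i)$. If $S$ is finite, $\equiv^k_{Y(S)}$ has at least $\log_2|S|$ infinite classes, because the values indexed by $S$ are unions of its classes.

We construct sets $Z_n$ of size $n$, for $n\ge1$. We maintain a finite set $S$ of indices and a disjoint infinite set $I$, initially $\emptyset$ and $\mathbb N$, such that:

- each $Z_j$ constructed so far lies in one class of $\equiv^k_{Y(S\cup I)}$;
- different $Z_j$ lie in different classes of $\equiv^k_{Y(S)}$.

Both conditions survive moving indices from $I$ to $S$ and shrinking $I$.

At stage $n$, move finitely many indices into $S$ so that $\equiv^k_{Y(S)}$ has at least $n$ infinite classes. One of them, $C$, contains none of $Z_1,\dots,Z_{n-1}$.

For $j_1<\dots<j_k$ in $I$, concatenate the tuples indexed by $S$, in a fixed order, with those indexed by $j_1,\dots,j_k$. Any two sets of positions in this list determine sets $A,B$. The *pattern* of a point $z$ records for which pairs of sets of positions we have $z\in q(A,B)$. The possible patterns form a finite set that does not depend on $j_1,\dots,j_k$. Let its size be $t$.

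Choose $nt$ points of $C$. By Ramsey's theorem, shrink $I$ to an infinite set on which the pattern of each chosen point is independent of $j_1,\dots,j_k$. Let $Z_n$ consist of $n$ of these points with the same pattern. Any subset of $Y(S\cup I)$ of size at most $k$ is covered by one of the lists. So $Z_n$ lies in one class of $\equiv^k_{Y(S\cup I)}$, as required.

Let $W$ be the union of the sets $Y(S)$ over all stages. Each $Z_n$ lies in one class of $\equiv^k_W$, and these classes are distinct.

Let $\theta_2(n,X,W,k,Z)$ say that some $\equiv^k_W$-class meets $Z$ in exactly $n$ points. Taking $Z=\bigcup_{n\in J}Z_n$ defines $J$. ∎

**Lemma 4.4.** *There is a formula $\theta_3$ that codes whenever $\nu_X$ is everywhere finite but unbounded.*

*Proof.* Choose finite sets $W_0\subseteq W_1\subseteq\cdots$ such that the relation $E_k:={\equiv^k_{W_k}}$ has $\nu_X(k)$ infinite classes. By maximality, enlarging $W_k$ to another finite set cannot split a class into two infinite parts. Therefore, for every $Z\subseteq X$,
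$$\nu_Z(k)=\text{the number of }E_k\text{-classes meeting }Z\text{ infinitely}.\tag{1}$$

Since $E_{k+1}$ refines $E_k$, the infinite classes form a finitely branching forest, with those of $E_k$ on level $k$. It has finitely many roots, no leaves, and levels of unbounded size.

Choose a branch $D_0\supseteq D_1\supseteq\cdots$, always passing to a node whose descendants still form levels of unbounded size. For infinitely many $k\ge1$, the set $D_{k-1}$ contains an infinite $E_k$-class other than $D_k$. List these levels as $k_1<k_2<\cdots$, and let $C_n$ be such a class on level $k_n$.

Choose a branch through $C_n$, and pick distinct points from its successive nodes, starting at $C_n$. This gives an infinite $Z_n\subseteq C_n$ which, for each $k$, lies in a single $E_k$-class apart from finitely many points.

For infinite $J$, put $Z_J=\bigcup_{n\in J}Z_n$. Fix $k$. Up to finite sets, the $Z_n$ with $k_n\le k$ lie in distinct $E_k$-classes other than $D_k$. All the other $Z_n$ are subsets of $D_k$. By (1),
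$$\nu_{Z_J}(k)=1+|\{n\in J:k_n\le k\}|.$$

Let $\theta_3(n,X,Z,Z')$ say that
$$\exists k\ge1:\quad \nu_Z(k)=n+1\ \wedge\ \nu_{Z'}(k)>\nu_{Z'}(k-1).$$
Taking $Z=\bigcup_{n\ge1}Z_n$ and $Z'=Z_J$ defines $J$. ∎

### 4.3 Interpreting Arithmetic

Second-order arithmetic here has its standard meaning, with set variables ranging over all subsets of $\mathbb N$.

**Theorem 4.5.** *From each sentence $\varphi$ of second-order arithmetic one can compute an $\mathcal L$-sentence $\varphi^\sharp$ such that*
$$\mathrm{ZFC}(p)\vdash\varphi\leftrightarrow\varphi^\sharp.$$

*Proof.* The hypotheses of Lemmas 4.2–4.4 are exhaustive. Combine their formulas into one formula $\theta(n,\bar P)$, with an extra parameter selecting among them. Then $\mathrm{ZFC}(p)$ proves that $\theta$ codes.

Interpret numbers and addition as in Section 2.2. Interpret a set variable by a tuple $\bar P$, and say that $n$ belongs to it if $\theta(y,\bar P)$ holds for some set $y$ of size $2n+2$. By Separation, every tuple represents a subset of $\mathbb N$. Every subset $S$ is represented, by coding
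$$J=\{2n+2:n\in S\}\cup\{1,3,5,\dots\}.$$

Multiplication is now definable in the classical way (compare [18]). A number $m$ divides $n$ iff $n$ belongs to every set that contains $0$ and is closed under adding $m$. Squaring is defined by $m^2+m=\operatorname{lcm}(m,m+1)$, and multiplication by $(m+n)^2=m^2+2mn+n^2$. ∎

**Corollary 4.6.** *The $\mathcal L$-consequences of any consistent extension of $\mathrm{ZFC}(p)$ are undecidable. If the extension is effectively axiomatised, it does not settle $\mathcal L$.*

*Proof.* A decision procedure would decide the arithmetical consequences of the extension. These form a consistent extension of Peano arithmetic, so they are undecidable. ∎

For example, a single $\mathcal L$-sentence is equivalent to $\mathrm{Con}(\mathrm{ZFC})$ under every encoding. Read with primitive pairs, the same sentence is proved or refuted by ZFPC.

## 5 Encoded Unary Constructors

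The obvious way to tag a set shifts its natural-number members to make room for the tag. This defines a successor relation on points and so loses decidability. We instead store the tag in the set's class modulo finite changes.

### 5.1 A Generic Labelling

Work in ZFC, and write $\mathfrak c=2^{\aleph_0}$. Let $Q$ be the Boolean algebra of subsets of $\omega$ modulo finite difference. For any set $x$, let $[x]\in Q$ be the class of $x\cap\omega$.

Let $\mathbb T=2^{<\omega}\times\mathfrak c$, viewed as a forest of $\mathfrak c$ binary trees. It has child maps $g_0,g_1$ and a parent map $d$, which fixes roots.

**Definition 5.1.** A *labelling* consists of a bijection $\ell:Q\to\mathbb T$ and a choice of representative $\sigma(e)\subseteq\omega$ for each $e\in Q$. It is *generic* if it has the following two properties.

1. The classes of the periodic subsets of $\omega$ label the first tree, through a fixed computable bijection from periodic sets to $2^{<\omega}$. Each periodic set represents its own class.

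2. Let $\bar a$ and $b_1,\dots,b_s$ be finitely many subsets of $\omega$. Suppose the $[b_j]$ are distinct and lie outside the subalgebra generated by the classes of $\bar a$. Let $v_1,\dots,v_s\in\mathbb T$ be distinct. Then there are a permutation $\tau$ of $\omega$ preserving each set in $\bar a$, and an automorphism $\alpha$ of $(\mathbb T,g_0,g_1,d)$, such that for all $j$,
$$\sigma[\tau b_j]=\tau b_j,\qquad \ell[\tau b_j]=\alpha(v_j).$$

Here $\tau b$ denotes the image of $b$ under $\tau$.

**Lemma 5.2.** *ZFC proves that a generic labelling exists.*

*Proof.* We first show that, for $\bar a,\bar b$ as in (2), we can choose $\tau$ preserving $\bar a$ so that all $[\tau b_j]$ avoid any given collection of fewer than $\mathfrak c$ classes.

The tuple $\bar b$ cuts each infinite Venn region of $\bar a$ in $\omega$ into pieces. Suppose $r$ of the pieces of a region are infinite. Their union has $\mathfrak c$ partitions into $r$ infinite parts such that parts from differently indexed partitions always meet infinitely. To obtain these, divide an independent family of size $\mathfrak c$ into blocks of $r$ sets, and merge the $2^r$ cells of each block into $r$ parts.

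Let $\tau_\xi$ fix all finite pieces and finite regions, and carry the infinite pieces of each region to its $\xi$th partition. Each $b_j$ splits some region into two infinite parts. Hence $\xi\mapsto[\tau_\xi b_j]$ is injective for each $j$. Fewer than $\mathfrak c$ indices $\xi$ are therefore excluded, which proves the claim.

Now start with the assignment in (1), and list the $\mathfrak c$ instances of (2). We use recursion of length $\mathfrak c$, labelling countably many classes at each stage and always filling whole trees.

To meet an instance, choose $\tau$ so that the classes $[\tau b_j]$ are unlabelled. Give them the required representatives, and label them by a copy of $\bar v$ in unused trees. Fill these trees with other unlabelled classes, choosing their representatives arbitrarily. At stage $\xi$, also ensure that the $\xi$th class and the $\xi$th tree have been used. ∎

Fix a generic labelling and transfer $g_0,g_1,d$ to $Q$ along $\ell$. Define
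$$H_h(x)=\sigma(h[x])\qquad(h\in\{\mathrm{id},g_0,g_1,d\}).$$
Let $\mathcal L_H$ be the base language with these four operations, the Boolean operations and a constant for $\omega$.

### 5.2 Eliminating Quantifiers

**Lemma 5.3.** *ZFC, with a constant asserted to be a generic labelling, settles $\mathcal L_H$.*

*Proof.* We show that every formula is effectively equivalent to a base formula applied to terms in its free variables. It suffices to eliminate an existential quantifier in front of such a formula. After naming subterms, we must handle
$$\exists x_1\dots x_n\ \Big(\psi(\bar x,\bar y)\wedge\bigwedge_{(i,h,j)\in E}x_i=H_h(x_j)\Big),\tag{2}$$
where $\psi$ is a base formula and $\bar y$ includes $\omega$.

Put $\bar y_0=\bar y$. Form $\bar y_{m+1}$ from $\bar y_m$ by adding all terms $H_h(t)$, where $t$ ranges over the finitely many Boolean combinations of $\bar y_m$. Let $Q_m$ be the subalgebra of $Q$ generated by the classes of $\bar y_m$. Then $Q_{m+1}$ contains $Q_m$ and all parents and children of its elements.

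*From a solution to a base formula.* Given a solution of (2), choose $m\le n$ such that no $[x_j]$ lies in $Q_{m+1}\setminus Q_m$. Call $x_j$ *old* if $[x_j]\in Q_m$, and *new* otherwise. An equation in $E$ links equal or adjacent classes, so it cannot link an old variable with a new one.

Record the following finite data:

- the number $m$ and the division into old and new variables;
- for each old $x_j$, a Boolean combination $t_j$ of $\bar y_m$ with $[x_j]=[t_j]$;
- which new variables have equal classes.

Call such a record *admissible* if no equation links old with new, and the equations among new variables, read as $v_i=h(v_j)$, have a solution in $\mathbb T$ with exactly the recorded equalities. This is decidable. By moving each connected part of a solution to the root of a separate tree, one sees that it suffices to search $n$ trees to depth $n$.

For each record, let $\chi(\bar x,\bar y_{m+1})$ be the base formula asserting that:

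1. $\psi$ holds;
2. $[x_j]=[t_j]$ for each old $x_j$, and $x_i=H_h(t_j)$ for each equation $(i,h,j)$ among old variables;
3. the new variables have classes outside $Q_{m+1}$, with exactly the recorded equalities;
4. the new variables occurring on left sides of equations are subsets of $\omega$, and any two of these with equal classes are equal.

The terms $H_h(t_j)$ belong to $\bar y_{m+1}$, so this is indeed a base formula. Our solution has an admissible record and satisfies its formula $\chi$.

*From the base formula to a solution.* Suppose $\bar x$ satisfies $\chi$ for an admissible record. Choose one representative $b\subseteq\omega$ for each class of new variables, using the value of a left-side variable if that class has one. Apply genericity to these representatives, the solution in $\mathbb T$, and the traces of $\bar y_{m+1}$ on $\omega$.

Extend the resulting permutation $\tau$ by the identity outside $\omega$. Taking images under $\tau$ preserves $\subseteq$ and $\approx$ and fixes $\bar y_{m+1}$. So $\tau\bar x$ still satisfies $\chi$, and hence satisfies $\psi$ and the old equations. It satisfies the new equations by the choice of $\tau$.

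Thus (2) is equivalent to the disjunction of the formulas $\exists\bar x\,\chi$ over the finitely many admissible records.

*Sentences.* A sentence now reduces to a base formula about closed terms. By Definition 5.1(1), these denote periodic sets that we can compute. Each of their Venn regions is empty or has size $\aleph_0$, and we can tell which. Both cardinals are definable from addition, so Lemma 2.2 settles the sentence. ∎

**Theorem 5.4.** *For a finite signature $\Sigma$, the following are equivalent.*

1. *Some consistent extension of $\mathrm{ZFC}(\Sigma)$ has decidable $\mathcal L(\Sigma)$-consequences.*
2. *Every constructor in $\Sigma$ has arity at most one.*

*When they hold, an encoding with a complete decidable $\mathcal L(\Sigma)$-theory is definable from a set parameter whose existence ZFC proves.*

*Proof.* If $c$ has arity at least two, then $c(a,b,\emptyset,\dots,\emptyset)$ is a pairing function. Corollary 4.6 then rules out (1).

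Conversely, take a generic labelling and put
$$F_i(x)=x\mathbin\triangle H_{\mathrm{id}}(x)\mathbin\triangle H_{g_i}(x)\qquad(i=0,1).$$
Then $[F_i(x)]=g_i[x]$. So $F_i(x)$ determines $i$ and $[x]$, and therefore $x$. Thus $F_0$ and $F_1$ are injective with disjoint ranges.

Interpret the $j$th constructor by $F_0^j\circ F_1$ if it is unary, and by $F_0^j(F_1(\emptyset))$ if it is a constant. Lemmas 5.2 and 5.3 finish the proof. ∎

These constructors are also well-founded, since each application increases the depth of the label.

### 5.3 Discussion

**The Role of Size.** Equinumerosity cannot be dropped from Theorem 4.5.

**Proposition 5.5.** *Let $p(A,B)=(\{0\}\times A)\cup(\{1\}\times B)$, with Kuratowski products. ZFC settles the language containing only equality, inclusion and $p$.*

*Proof.* The maps $z\mapsto\langle0,z\rangle$ and $z\mapsto\langle1,z\rangle$ arrange the points into a proper class of binary trees. A set $x$ is thus a family of sets $x_r\subseteq2^{<\omega}$, indexed by roots $r$ and empty outside a set of roots. Inclusion and $p$ act separately on each tree. The structure $R=(\mathcal P(2^{<\omega}),\subseteq,p)$ on one tree is definable in the monadic theory of two successors, which is decidable by Rabin's theorem [17].

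We use the Feferman–Vaught induction [8]. Every formula is effectively equivalent to an inclusion formula about finitely many sets of roots $\{r:R\models\theta(\bar x_r)\}$, with each $\theta$ false at the all-empty tuple. Atomic formulas and connectives are immediate.

For $\exists y$, make the formulas $\theta_1,\dots,\theta_m$ mutually exclusive, and let $\theta_0$ say that none holds. Disjoint sets $S_1,\dots,S_m$ arise from some $y$ iff $\exists y\,\theta_j$ holds at each root in $S_j$ and $\exists y\,\theta_0$ holds at all other roots. We take $y_r=\emptyset$ outside these sets and the support of $\bar x$. Each condition can be expressed using whichever of $\exists y\,\theta_j$ and its negation is false at the all-empty tuple.

Finally, Lemma 2.2 applies unchanged to sets of roots. ∎

**Finite Sets.** The separation also holds for hereditarily finite objects, without Choice. With primitive pairs, Lemmas 2.2 and 3.1 reduce the theory to Presburger arithmetic.

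For any pairing function on the hereditarily finite pure sets, put $N(W)=\bigcup\{p(A,B):A,B\subseteq W\}$. Then $|N(W)|\ge2|W|$, and the proof of Lemma 4.2 codes all finite sets of numbers, starting from any singleton $W_0$. This defines divisibility: a positive $m$ divides $n$ iff some finite set contains $n$ and contains $u-m$ for each of its nonzero members $u$. So the structure interprets first-order arithmetic.

**What a Barrier Must Change.** The model of ZFP in [6] is made of pure sets, but it tags sets as well as pairs and reinterprets the relations on them. Theorem 4.5 shows that, for deciding $\mathcal L$, changing only the definition of the pair cannot replace this step. Hiding the definition behind an unspecified function symbol cannot replace it either. One must change what inclusion and size mean on pairs, or forbid asking about them, as a type system does.

## 6 Conclusion

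### 6.1 Summary of Contributions

**Separating ZFP from Every Encoding.** With Choice, the theory of inclusion, equinumerosity and primitive pairing is complete and decidable. Every set encoding of pairs allowed in Replacement makes the same language interpret second-order arithmetic.

**Classifying Signatures.** For finitely many constructors on arbitrary sets, an encoding in ZFC with a set parameter can preserve this decidability exactly when no constructor takes two or more arguments.

### 6.2 Future Work

**Explicit Unary Encodings.** Our construction uses a well-ordering of the continuum. We do not know whether two Borel injections of $\mathcal P(\omega)$ into itself with disjoint ranges can keep inclusion and equinumerosity decidable.

**The Least Cost of an Encoding.** We do not claim that second-order arithmetic is the strongest theory interpreted by every encoding. Without equinumerosity, it is natural to ask whether every encoding interprets the monadic theory of the binary tree.

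**Implementation.** The proofs here have not been machine-checked. Decidable pairing theories have non-elementary complexity [4], so a practical tactic for ZFP will need to restrict the quantifiers.
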